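\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{observation}[proposition]{Observation}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{Deriving Priorities From Inconsistent PCM With the Best Possible Accuracy Under Bounded Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pairwise Comparison Matrices (PCM) are used to recover the weights of decision variants from inexact judgments, and many methods compete for this task. Anholcer and F\"ul\"op proposed to minimize the largest error and to repeat the minimization on a contracted network until the solution is unique. We prove that this lexicographic method, applied to relative errors, is asymptotically as accurate as any method can be when the errors are independent and bounded, with a density that is positive at the bound. For $n$ variants, its largest logarithmic error in a ratio of two weights is $(\ln n+O_P(1))/(\rho n)$, where $\rho$ is the density at the bound. No method can gain more than a term of order $1/n$, even if it knows the distribution of the errors. The method also recovers the whole ranking, down to the threshold at which this becomes impossible. The errors of the eigenvector and of the geometric mean are at least of order $\sqrt{(\ln n)/n}$, and minimizing the largest error alone does not guarantee the optimal constant. The optimality results extend to randomly incomplete matrices.
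\end{abstract}

\section{Introduction}

In the Analytic Hierarchy Process \cite{Saaty}, the preferences among $n$ decision variants are recorded in a pairwise comparison matrix $A=[a_{ij}]$. Its entries are positive, $a_{ji}=1/a_{ij}$, and $a_{ij}$ is the Decision Maker's assessment of the ratio of the weights of the variants $i$ and $j$. If the true weights are $v^0_1,\dots,v^0_n$ and the assessments are exact, then $a_{ij}=v_i^0/v_j^0$. Such a matrix is called consistent, and it determines $v^0$ up to a positive factor.

Actual assessments contain errors, so a method of deriving priorities returns a vector $v$ that only approximates $v^0$. We measure its accuracy by the largest error in a ratio of two weights:
\begin{equation}\label{dist}
d(v,v^0)=\max_{i,j}\ \ln\frac{v_i/v_j}{v^0_i/v^0_j}.
\end{equation}
The choice of the method matters, since standard methods can rank the same variants in arbitrarily different orders \cite{Tran}. The basic question is which method comes closest to the true weights and to the true ranking.

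\section{Problem formulation}

The answer depends on the errors. For lognormal errors, the geometric mean of the rows is the maximum likelihood estimate \cite{CW}. Otherwise the methods have mostly been compared by simulation, see e.g.\ \cite{ChooWedley}. We study judgments that are never wrong by more than a fixed factor. Let
\begin{equation}\label{model}
a_{ij}=\frac{v_i^0}{v_j^0}\,e^{\xi_{ij}},\qquad \xi_{ji}=-\xi_{ij},
\end{equation}
and assume the following.
\begin{enumerate}
\item The errors $\xi_{ij}$, $i<j$, are independent and have a common density $f$. It is even, vanishes outside $[-\sigma,\sigma]$, and is positive and Lipschitz on $[-\sigma,\sigma]$.
\item Each pair is compared with probability $p=p_n$, independently of everything else, and $np\ge\ln^4n$. For $p=1$ the matrix is complete.
\end{enumerate}
Uniform and truncated normal errors are examples. The density is fixed and $n\to\infty$. We write
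$$\nu=f(\sigma)\,np,\qquad w_i=\ln v_i,\qquad w_i^0=\ln v_i^0 .$$
The abbreviation \emph{whp} means with probability tending to $1$, and $O_P(1)$ denotes a sequence of random variables bounded in probability. The graph of the compared pairs is connected whp.

The method that we analyze is due to Anholcer and F\"ul\"op \cite{AF}. They write the condition that all deviations are at most $z$ as a system $w_j-w_i\le l_{ij}(z)$ and find the least feasible $z$ by network algorithms. Then they contract the cycles of binding constraints and repeat. The result is unique and Pareto-optimal. They use absolute deviations, to which we return in Section \ref{sec_comp}. In the model (\ref{model}) the appropriate deviations are the relative ones,
$$z_{ij}(w)=\ln a_{ij}-w_i+w_j=-z_{ji}(w),$$
so that $l_{ij}(z)=z-\ln a_{ij}$. The first round then solves the problem
\begin{equation}\label{minimax}
\min_w\ \max_{i,j}\ z_{ij}(w),
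\end{equation}
where only the compared pairs are included. This problem has been studied by means of tropical algebra \cite{EvdD,Krivulin}. The whole procedure minimizes the largest deviation, then the second largest, and so on. We call its output $\hat v$ the \emph{lexicographic solution}. It is the max-balancing of Schneider and Schneider \cite{SS} and can be computed in $O(n^3)$ operations \cite{YTO}. It uses neither $f$ nor $\sigma$.

The later rounds were motivated in \cite{AF} by uniqueness, by efficiency and by psychological considerations. We show that they lead to statistical optimality. Our main results are the following.
\begin{enumerate}
\item The lexicographic solution satisfies
\begin{equation}\label{main}
d(\hat v,v^0)=\frac{\ln n+O_P(1)}{\nu},
\end{equation}
and no method can lower the numerator by an unbounded amount (Theorems \ref{upper} and \ref{lower}).
\item Suppose that the numbers $w_i^0$ differ from each other by at least $\alpha(\ln n)/\nu$. If $\alpha>1/2$, then $\hat v$ ranks all the variants correctly whp. If $\alpha<1/2$, then no method can guarantee this (Theorems \ref{upper} and \ref{lowerrank}).
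\end{enumerate}

For regular models, such as the Gaussian and Bradley--Terry ones, the entrywise error has order $\sqrt{(\ln n)/(np)}$ and optimal ranking procedures are known \cite{CFMW,CGZ}. It is classical that minimax fitting can converge faster under bounded noise. Yi and Neykov \cite{YN} give its rates in linear regression of growing dimension. In our setting the order $(\ln n)/\nu$ follows easily from Janson's approach to distances in random networks \cite{Janson}. The substance of (\ref{main}) is the exact constant and the bounded remainder. We are not aware of an earlier result of this kind for pairwise comparisons.

To see where the constant comes from, suppose that all the weights but one were known. The remaining $w_i^0$ could be estimated by a midrange, whose error exceeds $h/\nu$ with probability about $e^{-2h}/2$. The extreme values among $n$ such errors are near $\pm\frac12(\ln n)/\nu$. Thus (\ref{main}) says that almost nothing is lost by not knowing the other weights. The difficulty is that errors can also accumulate along paths, and this effect has the same order. We bound it by about $0.48(\ln n)/\nu$. The reason why the constant stays below $\frac12$ is the inequality $\frac12\ln 2<1/e$, where $1/e$ is the critical mean length of paths and cycles in a random network \cite{Aldous,MW}.

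Section \ref{sec_bal} describes the structure of the solution, and Section \ref{sec_paths} controls the accumulation of errors. Section \ref{sec_upper} completes the upper bounds by deleting small sets of variants, in the spirit of the leave-one-out arguments of \cite{CFMW}. The lower bounds are proved in Section \ref{sec_lower}. We end with a comparison with other methods.

\section{Structure of the lexicographic solution}\label{sec_bal}

Consider the network on $V=\{1,\dots,n\}$ with the arcs $(i,j)$ and $(j,i)$ for every compared pair. Put
$$c_{ij}=\nu(\sigma-\xi_{ij})\ge0,\qquad x_i=\nu(w_i-w_i^0),\qquad r_{ij}=c_{ij}+x_i-x_j .$$
We call these numbers the \emph{length}, the \emph{potential} and the \emph{reduced length}. For a missing pair, $c_{ij}=c_{ji}=\infty$. Paths and cycles are directed and simple. For a path or a cycle $P$, we denote by $|P|$ the number of its arcs, and by $c(P)$ and $r(P)$ the sums of their lengths and reduced lengths. On a cycle the two sums agree.

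We have $\nu d(v,v^0)=\max_i x_i-\min_i x_i$ and $r_{ij}=\nu(\sigma-z_{ij}(w))$. So the lexicographic solution maximizes the smallest reduced length, then the second smallest, and so on. Such a potential exists by compactness, in this network and in every induced subnetwork.

We say that $x$ is \emph{balanced up to $\Lambda$} if every arc with $r_{ij}\le\Lambda$ lies on a cycle on which all reduced lengths are at most $r_{ij}$. It is \emph{balanced} if this holds for every real $\Lambda$. The next proposition is a form of the known characterization of max-balancing \cite{SS,RSS}.

\begin{proposition}\label{unique}
The following statements hold in every induced subnetwork.
\begin{enumerate}
\item A lexicographically optimal potential is balanced.
\item If $x$ and $x'$ are balanced up to $\Lambda$, then $r_{ij}=r'_{ij}$ whenever one of these numbers is at most $\Lambda$.
\end{enumerate}
\end{proposition}

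\begin{proof}
Suppose that the arc $(i,j)$ violates the definition. Let $S$ be the set of vertices reachable from $j$ by arcs of reduced length at most $\mu=r_{ij}$. Then $i\notin S$. Lowering the potentials on $S$ slightly increases $r_{ij}$, and every reduced length that decreases stays above $\mu$. This is a lexicographic improvement.

If the second statement fails, choose an arc $e$ with $r_e\ne r'_e$ for which $\mu=\min\{r_e,r'_e\}$ is least. We may assume $r_e=\mu\le\Lambda$. Then $e$ lies on a cycle on which $r\le\mu$. By the choice of $e$, we have $r'\ge r$ on this cycle, with strict inequality on $e$. This is impossible, since both sums equal the length of the cycle.
\end{proof}

In particular, a connected network has only one balanced potential, up to an additive constant. The procedure of \cite{AF} finds it. Indeed, in the round in which the ends of an arc are merged, its deviation is at most the current $z$, while the merged set is strongly connected by arcs of deviation at least $z$.

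From now on $x$ is the balanced potential with median $0$ (on each connected component, if there are several). Let $D(\Lambda)$ be the digraph on $V$ formed by the arcs with $r_{ij}\le\Lambda$. All its arcs lie on cycles, so its components are strongly connected.

\begin{corollary}\label{deletion}
Let $T$ be a union of components of $D(\Lambda)$. Then the other components, and the differences of potentials inside each of them, are the same as for a balanced potential of the network induced by $V\setminus T$.
\end{corollary}

\begin{proof}
The restriction of $x$ to $V\setminus T$ is balanced up to $\Lambda$. Apply Proposition \ref{unique}.
\end{proof}

The \emph{level} of a vertex $i$ is $\lambda_i=\min_jr_{ij}$. Its \emph{successor} $\pi(i)$ is a vertex $j$ attaining this minimum.

\begin{observation}\label{levels}
All reduced lengths are nonnegative, and
$$\lambda_i=\min_jr_{ji},\qquad \lambda_{\pi(i)}\le\lambda_i,\qquad x_{\pi(i)}=x_i+c_{i\pi(i)}-\lambda_i\ge x_i-\lambda_i .$$
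The set $\{i\}$ is a component of $D(\Lambda)$ if and only if $\lambda_i>\Lambda$.
\end{observation}

\begin{proof}
Each arc has the largest reduced length on some cycle, and this cycle has nonnegative length. A cycle that leaves $i$ also enters it, and conversely, so the two minima agree. The remaining claims follow from the definitions.
\end{proof}

\section{Potentials of the vertices of low level}\label{sec_paths}

In this and the next section we fix a small $\varepsilon>0$ and assume that $n$ is large. The letter $C$ denotes constants that depend only on $f$ and $\varepsilon$ and may change from line to line. Put
$$L=\ln^{3/2}n,\qquad s(b)=\ln(en/b)\quad(1\le b\le n).$$
Let $F(t)=\PP(c_{ij}\le t)$. Its derivative $\varphi$ satisfies $n\varphi(t)=f(\sigma-t/\nu)/f(\sigma)$. Since $L^2/\nu\to0$, we get
\begin{gather}
n\varphi(t)\le\min\{C,e^{Ct/\nu}\}\quad\text{for all }t\ge0,\label{dens1}\\
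n\varphi(t)=1+o(1),\quad nF(t)=t+o(1)\quad\text{uniformly for }0\le t\le L.\label{dens2}
\end{gather}
Lengths belonging to different unordered pairs are independent. Within a compared pair,
\begin{equation}\label{opposite}
c_{ij}+c_{ji}=r_{ij}+r_{ji}=2\sigma\nu>2L .
\end{equation}
The distribution of $x$ is invariant under permutations of $V$. Reversing all arcs preserves the distribution of the network, the levels and the components, and changes $x$ to $-x$. So every upper estimate of the potentials gives a lower estimate \emph{by reversal}.

We start with the first moment calculation behind the threshold $1/e$ of \cite{Aldous,MW}.

\begin{lemma}\label{few}
The number $X$ of arcs with $r_{ij}\le0.36$ satisfies $\EE X\le100$.
\end{lemma}

\begin{proof}
Each such arc lies on a cycle with $k$ arcs and length at most $0.36k$, where $k\ge3$ by (\ref{opposite}). By (\ref{dens1}), a given cycle has this property with probability at most
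$$n^{-k}e^{Ck/\nu}\frac{(0.36k)^k}{k!}\le n^{-k}\,0.99^k,$$
because $0.36e<0.98$. There are at most $n^k/k$ possible cycles with $k$ arcs. Hence $\EE X\le\sum_k0.99^k$.
\end{proof}

\begin{lemma}\label{bulk}
For fixed $0<\delta\le0.01$ let $M(\delta)=3/\delta^2$, and let $M_0=M(0.01)$. The following hold whp.
\begin{enumerate}
\item Fewer than $\delta n$ vertices have $x_i>M(\delta)$.
\item Some component of $D(3M_0)$ contains at least $0.96n$ vertices with $|x_i|\le M_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Whp, for any two disjoint sets of size at least $\delta n$, there is an arc of length at most $M(\delta)$ from the first to the second. Indeed, this fails with probability at most $3^n(1-M(\delta)/(2n))^{\delta^2n^2}\le3^ne^{-3n/2}$. Such an arc from $\{i:x_i\le0\}$ to $\{i:x_i>M(\delta)\}$ would have negative reduced length. This proves the first claim.

By reversal, at least $0.98n$ vertices have $|x_i|\le M_0$. The arcs of length at most $M_0$ between these vertices form a subgraph of $D(3M_0)$. List its vertices by strongly connected components, in a topological order. Some arc goes from one of the last $\lceil0.01n\rceil$ vertices to one of the first $\lceil0.01n\rceil$. Its ends, and all the vertices listed between them, lie in one component.
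\end{proof}

By Lemma \ref{few}, the potential can increase along a path $P$ by at most $c(P)-0.36|P|+O_P(1)$. We now find many paths for which this bound is small. The proof groups generations into blocks, as is usual for branching random walks \cite{Kingman}.

\begin{lemma}\label{spread}
There are constants $\delta,\gamma\in(0,0.01]$ with the following property. Let $B$ be a fixed set of $b\ge1$ vertices, let $1\le t\le L$ and $bt\le\delta n$. There is an event $\mathcal E(B,t)$, independent of the pairs inside $B$ and of probability at least $1-Ce^{-\gamma bt}$, on which at least $\delta n$ vertices have a path $P$ to $B$ with
$$c(P)-0.36|P|\le\tfrac7{15}\,s(b)+t+C .$$
\end{lemma}

\begin{proof}
Since $\ln(e/2)>0.3$, Stirling's formula gives an integer $\ell$ and a number $\eta>0$ such that
$$(1-\eta)^\ell\,\frac{(\ell/2)^\ell}{\ell!}>4\mu,\qquad\text{where }\mu=e^{0.3\ell}\ge2 .$$

We explore the network backwards from $B$. At the start, only the vertices of $B$ are discovered. To \emph{process} a discovered vertex $i$, examine the lengths $c_{ji}$ for the first $\lfloor(1-\eta)n\rfloor$ undiscovered vertices $j$. Among the arcs of length at most $\ell/2$, keep the $q$ shortest, or all of them if there are fewer. Their tails become discovered and are the children of $i$. A \emph{search} from $i$ processes $i$ and its descendants until the generation $\ell$ has been discovered. That generation is not processed. The \emph{yield} of the search is the set of vertices of generation $\ell$ whose path to $i$ has length at most $\ell/2$.

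No pair is examined twice. So, as long as at most $\eta n$ vertices are discovered, the sizes of successive yields are independent, identically distributed and at most $q^\ell$. By (\ref{dens2}), the lengths in $[0,\ell/2]$ seen from one vertex converge to a Poisson process of rate $1-\eta$. In this limit, with $q=\infty$, the mean size of the yield is $(1-\eta)^\ell(\ell/2)^\ell/\ell!$. By monotone convergence we can fix a finite $q$ for which the mean size is at least $3\mu$ for all large $n$.

First examine all the pairs between $B$ and $V\setminus B$. The number of outside vertices with an arc of length at most $t$ to $B$ is binomial, with mean at least $bt/2$. Except with probability $e^{-bt/16}$, we can select $a_0=\lceil bt/4\rceil$ of them. Only the selected vertices become discovered.

Given $a_m<\delta n$ selected vertices, run a search from each of them and select $a_{m+1}=\lceil\mu a_m\rceil$ vertices from the yields. By Hoeffding's inequality, this fails with probability at most $e^{-\gamma'a_m}$, for a constant $\gamma'>0$. Stop when $a_m\ge\delta n$. The numbers $a_m$ at least double, so the total probability of failure is at most $Ce^{-\gamma bt}$. At most $(2+2\ell q^\ell)\delta n$ vertices are ever discovered, and we choose $\delta$ to make this at most $\eta n$.

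There are at most $1+s(b)/(0.3\ell)$ rounds of searches. Each adds at most $\ell/2-0.36\ell=0.14\ell$ to $c(P)-0.36|P|$, and $0.14/0.3=7/15$. The pairs inside $B$ have not been examined.
\end{proof}

\begin{corollary}\label{good}
There is an event $\mathcal G$, invariant under reversal and of probability at least $1-2\varepsilon$, on which the network is connected, the second claim of Lemma \ref{bulk} holds, and the following are true.
\begin{enumerate}
\item For all $B$ and $t$ as in Lemma \ref{spread}, the event $\mathcal E(B,t)$ implies that $\min_{i\in B}x_i\le\frac7{15}s(b)+t+C$.
\item Every set $B$ of $b\ge1$ vertices satisfies $\sum_{i\in B}|x_i|\le Cb\,s(b)$.
\item All $|x_i|$ and $\lambda_i$ are at most $C\ln n$, and the arcs $(i,\pi(i))$ belong to distinct pairs.
\end{enumerate}
\end{corollary}

\begin{proof}
The event $X\le100/\varepsilon$ is invariant under reversal and has probability at least $1-\varepsilon$. We intersect it with finitely many events that hold whp, and with their reversals.

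By Lemma \ref{bulk}, one of the paths given by $\mathcal E(B,t)$ starts at a vertex $j$ with $x_j\le M(\delta)$. Its end has potential $x_j+c(P)-r(P)$, and $r(P)\ge0.36(|P|-X)$. This gives the first claim.

Take $t=2s(b)/\gamma$. As $\binom nb\le e^{bs(b)}$, the probability that $\mathcal E(B,t)$ fails for some $B$ with $bt\le\delta n$ is at most $C\sum_b(b/(en))^b=o(1)$. If $bt>\delta n$, then $b/n$ exceeds a positive constant and Lemma \ref{bulk} applies. In both cases the $b$-th largest potential is at most $Cs(b)$. The second claim follows by reversal, since $\sum_{a\le b}s(a)\le2b\,s(b)$.

By (\ref{dens2}), whp every vertex has a leaving arc and an entering arc of length at most $2\ln n$. Together with the second claim for $b=1$, this bounds the potentials and the levels. Finally, $\pi(i)=j$ and $\pi(j)=i$ would contradict (\ref{opposite}).
\end{proof}

The constant in the second claim is large because we allowed all sets $B$. A vertex of low level is followed by a chain of successors whose potentials are not much smaller, and there are far fewer sets made of such chains. This leads to the main result of this section.

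\begin{proposition}\label{low}
Let $\Lambda=\Lambda_n$ be nonrandom, $1\le\Lambda\le\ln n$. On $\mathcal G$, except with probability $o(1)$, for all $h\ge0$ we have
$$\#\{i:\lambda_i\le\Lambda,\ |x_i|\ge h\}\le n\exp(C\Lambda-h/0.48).$$
\end{proposition}

\begin{proof}
Fix an integer $k\ge400/\gamma$. We may assume $h\ge k\Lambda$. By reversal it suffices to bound the size of $B_0=\{i:\lambda_i\le\Lambda,\ x_i\ge h\}$. Assume that this set is nonempty, and put
$$B=B_0\cup\pi(B_0)\cup\dots\cup\pi^k(B_0),\qquad b=|B|,\qquad s=s(b).$$
By Observation \ref{levels}, on $B$ the levels are at most $\Lambda$ and the potentials are at least $h-k\Lambda\ge0$. The numbers of new vertices contributed by the $k+1$ terms of the union do not increase. Only the new vertices of the last term can have a successor outside $B$. So at least $b'=\lceil b-b/k\rceil$ vertices of $B$ have their successor in $B$. If $i\in B$ and $j=\pi(i)\in B$, then $c_{ij}\le q_j:=\lceil\Lambda+x_j\rceil$. By Corollary \ref{good}, $\sum_{j\in B}q_j\le bQ$, where $Q=\lceil C\Lambda s\rceil$.

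Call an arbitrary set of $b$ vertices \emph{linked} if it has this structure. That is, its vertices carry positive integers $q_j$ with sum at most $bQ$, and it contains $b'$ arcs $(i,j)$ with distinct tails, belonging to distinct pairs, such that $c_{ij}\le q_j$. There are $\binom{bQ}{b}\le(eQ)^b$ choices of the integers and at most $2^b$ choices of the tails. For each choice, (\ref{dens1}) bounds the probability that suitable heads exist by $(CbQ/n)^{b'}$. So the expected number of linked sets of size $b$ is at most
$$e^{bs}(2eQ)^b(CbQ/n)^{b'}\le\bigl(CQ^2e^{s/k}\bigr)^b .$$

Let $t=s/100+C_1\Lambda$, where the constant $C_1\ge1$ is so large that $CQ^2e^{s/k-\gamma t}\le e^{-\gamma s/200}$ for all $s,\Lambda\ge1$. Being linked depends only on the pairs inside the set, so it is independent of the event of Lemma \ref{spread}. Hence the probability that this event fails for some linked set with $bt\le\delta n$ is at most
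$$C\sum_{b=1}^n\Bigl(\frac b{en}\Bigr)^{\gamma b/200}=o(1).$$

Return to our set $B$. If $bt\le\delta n$, the first claim of Corollary \ref{good} gives $\min_Bx_i\le(\frac7{15}+\frac1{100})s+C\Lambda$. If $bt>\delta n$, then $\delta e^{s-1}<s/100+C_1\Lambda$, so $s\le C\Lambda$, and the second claim gives $\min_Bx_i\le C\Lambda$. In both cases $h\le0.48\,s(|B_0|)+C\Lambda$, which is the required bound.
\end{proof}

\section{Accuracy of the lexicographic solution}\label{sec_upper}

Let $\Lambda$ be nonrandom, $3M_0\le\Lambda\le\ln n$. On $\mathcal G$, the digraph $D(\Lambda)$ has a component $K$ with more than $n/2$ vertices. Let $y$ be the shift of $x$ whose median on $K$ is $0$. By Lemma \ref{bulk}, $|y_i-x_i|\le M_0$, and at least $0.96n$ vertices of $K$ have $|y_i|\le2M_0$.

For a fixed set $T\subset V$, make the same construction in the network induced by $V\setminus T$. Denote by $K^T$ its component with more than $n/2$ vertices, if there is one, and by $y^T$ the potential on $K^T$ with median $0$. These objects depend only on the pairs inside $V\setminus T$. By Corollary \ref{deletion}, if $T$ is a union of components of $D(\Lambda)$ other than $K$, then
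\begin{equation}\label{same}
K^T=K\quad\text{and}\quad y^T=y\ \text{ on }K .
\end{equation}
To bound the probability of an event that implies (\ref{same}), we condition on the pairs inside $V\setminus T$. We may assume that $(K^T,y^T)$ has every property that the event requires of $(K,y)$, since otherwise the conditional probability is $0$. The pairs that meet $T$ remain independent and keep their distribution.

\begin{lemma}\label{single}
The probability that $\mathcal G$ holds and $D(\Lambda)$ has a component other than $K$ with at least two vertices is at most $Ce^{-\Lambda/4}$. For every $i$, $\PP(\mathcal G,\ \lambda_i>\Lambda)\le Ce^{-\Lambda/2}$.
\end{lemma}

\begin{proof}
Fix a set $T$ of $k$ vertices. Consider the event that $\mathcal G$ holds and $T$ is a component other than $K$, and condition as above. The set $J=\{j\in K^T:|y^T_j|\le2M_0\}$ has at least $0.96n$ elements. For $i\in T$ put
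$$Z_i=\min\Bigl\{L,\ 2M_0+\max\bigl\{\min_{j\in J}c_{ji},\ \min_{j\in J}c_{ij}\bigr\}\Bigr\}.$$
These variables are independent, and (\ref{dens2}) gives $\PP(Z_i\ge t)\le Ce^{-t/2}$ for all $t\ge0$. On our event, all arcs between $T$ and $J$ have reduced length greater than $\Lambda$, so $Z_i\ge\Lambda+|y_i|$. For $k=1$ this proves the second claim.

If $k\ge2$, then every $i\in T$ has its successor $j$ in $T$, and $c_{ij}\le\Lambda+|y_i|+|y_j|\le Z_i+Z_j$. These $k$ arcs belong to distinct pairs inside $T$. Let $\bar Z$ be the average of the $Z_i$. Given the $Z_i$, such arcs exist with probability at most
$$\prod_{i\in T}\sum_{j\in T}\frac{C(Z_i+Z_j)}n\le\Bigl(\frac{2Ck\bar Z}n\Bigr)^k\le\Bigl(\frac{8Ck}n\Bigr)^k\prod_{i\in T}e^{Z_i/4},$$
by the inequality of arithmetic and geometric means. We have $\EE[e^{Z_i/4};Z_i\ge\Lambda]\le Ce^{-\Lambda/4}$ and $\binom nk(k/n)^k\le e^k$. Summing over $T$ gives $\sum_{k\ge2}(Ce^{-\Lambda/4})^k$. This proves the first claim when $Ce^{-\Lambda/4}\le1/2$. Otherwise it is trivial, after doubling $C$.
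\end{proof}

For $0.9\le\beta\le1$ and $M\ge1$, let $\mathcal H(\Lambda,\beta,M)$ be the event that $\mathcal G$ holds, all the components other than $K$ are single vertices, and
$$|K|\ge\beta n,\qquad\sum_{j\in K}e^{3|y_j|/2}\le Mn .$$
The parameter $u$ in the next lemma is needed only in Section \ref{sec_comp}. For $u=0$ it imposes no condition.

\begin{lemma}\label{chain}
For $h,u\ge0$, let $Y$ be the number of vertices $i\notin K$ with $y_i\ge h$ and $\max\{y_{\pi(i)},0\}\ge u$. Then
$$\EE[Y;\mathcal H(\Lambda,\beta,M)]\le C_M\bigl(ne^{-2\beta h-u/2}+Le^{-\beta h}\bigr),$$
where $C_M$ depends only on $f$, $\varepsilon$ and $M$.
\end{lemma}

\begin{proof}
Let $H$ be a positive integer, to be chosen later. Starting from a counted vertex $i_0$, put $i_{a+1}=\pi(i_a)$. Stop at the first $k\ge1$ for which one of the following cases occurs:
\begin{enumerate}
\item[(a)] $i_k\in K$;
\item[(b)] $i_k=i_{a'}$ for some $a'<k$;
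\item[(c)] neither (a) nor (b) holds, and $y_{i_k}<H$.
\end{enumerate}
The set $T=\{i_0,\dots,i_{k-1}\}$ satisfies (\ref{same}). For $a<k$ put $m_a=\lfloor y_{i_a}\rfloor$ and $b_a=\lfloor c_{i_ai_{a+1}}\rfloor$. Then $m_0\ge\lfloor h\rfloor$, and $H\le m_a\le L$ for $0<a<k$. Let $m_k$ equal $y^T_{i_k}$, $m_{a'}$ or $H$ in the three cases respectively, so that $y_{i_a}\le m_a+1$ for all $a\le k$. Define
$$U_a=\min\Bigl\{L/2,\ \min_{j\in K^T\setminus\{i_k\}}\bigl(y^T_j+c_{ji_a}\bigr)\Bigr\},\qquad 0\le a<k .$$
Every arc entering $i_a$ has reduced length at least $\lambda_{i_a}$, and $y_{i_a}+\lambda_{i_a}\le L/2$ on $\mathcal G$. Therefore
\begin{equation}\label{step}
U_a\ge y_{i_a}+\lambda_{i_a}=2y_{i_a}-y_{i_{a+1}}+c_{i_ai_{a+1}}\ge2m_a-m_{a+1}+b_a-1 .
\end{equation}

We count such chains. Fix $k$ and $i_0,\dots,i_{k-1}$, and condition on the pairs inside $V\setminus T$. Then fix $i_k$ and the integers $m_a,b_a$ for $a<k$. We may assume that $|K^T|\ge\beta n$, that $\sum_je^{3|y^T_j|/2}\le Mn$ and that all $|y_j^T|\le L/2$. By (\ref{dens2}), $nF(t)\ge t-1$ for all $t\le L$. So for $0\le t\le L/2$,
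$$\PP(U_a\ge t)\le\exp\Bigl(-\sum_{j\in K^T\setminus\{i_k\}}F(t-y_j^T)\Bigr)\le e^{M+2-\beta t}.$$
For other real $t$ the final bound is trivial.

The $k$ variables $U_a$ and the $k$ arcs of the chain use disjoint sets of pairs, so they are independent. Each condition $\lfloor c_{i_ai_{a+1}}\rfloor=b_a$ has probability at most $C/n$. We multiply these bounds, use (\ref{step}), and sum over all $b_a\ge0$. The result is at most
\begin{equation}\label{product}
(C_2/n)^k\exp\bigl(-\beta(2m_0+m_1+\dots+m_{k-1}-m_k)\bigr),
\end{equation}
where $C_2$ depends on $M$ but not on $H$. Choose $H$ so that $C_2\sum_{m\ge H}e^{-0.9m}\le1/2$.

There are at most $n^k$ choices of $i_0,\dots,i_{k-1}$. The sum of $e^{\beta m_k}$ over $i_k$ is at most $Mn$ in case (a) and at most $e^Hn$ in case (c). The sum of $e^{-2\beta m_0}$ over $m_0$ is at most $Ce^{-2\beta h}$. By the choice of $H$, each of $m_1,\dots,m_{k-1}$, taken with one factor $C_2$, contributes at most $1/2$. So the cases (a) and (c), summed over $k$, give at most $C_Mne^{-2\beta h}$.

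If $u\le H+1$, the additional factor $e^{-u/2}$ only changes the constant. Let $u>H+1$. For $k=1$, case (c) is impossible, and in case (a) we sum only over the vertices with $y^T_j\ge u$, which gives $Mne^{-u/2}$ in place of $Mn$. For $k\ge2$ we have $m_1\ge u-1$, and the sum over $m_1$ supplies the required factor.

In case (b) there are $k$ choices of $a'$, and the term $m_k=m_{a'}$ cancels in (\ref{product}). If $a'=0$, the sum over $m_0$ becomes at most $Ce^{-\beta h}$. If $a'>0$, the sum over $m_{a'}$ becomes at most $L$. The other sums are as before. As $\sum_kk2^{-k}$ is finite, this case gives at most $C_MLe^{-\beta h}$.
\end{proof}

We can now prove the upper bounds.

\begin{theorem}\label{upper}
The lexicographic solution has the following properties, uniformly in $v^0$.
\begin{enumerate}
\item $\max_i|x_i|\le\frac12\ln n+O_P(1)$, and hence $\nu d(\hat v,v^0)\le\ln n+O_P(1)$.
\item For any prescribed $i$ and $j$, $\ln(\hat v_i/\hat v_j)=\ln(v^0_i/v^0_j)+O_P(1)/\nu$.
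\item Let $\alpha>1/2$ be fixed. If $|w_i^0-w_j^0|\ge\alpha(\ln n)/\nu$ for all $i\ne j$, then whp $\hat v$ and $v^0$ give the same ranking.
\end{enumerate}
\end{theorem}

\begin{proof}
The distribution of $x$ does not depend on $v^0$. We apply the preceding results twice.

First let $\Lambda$ be a constant so large that the first probability in Lemma \ref{single} is at most $\varepsilon$. The vertices of $K$ have level at most $\Lambda$. By Proposition \ref{low}, there is a constant $M_1$ such that $\mathcal H(\Lambda,0.96,M_1)$ has probability at least $1-3\varepsilon-o(1)$. By Lemma \ref{chain} and reversal, on this event the expected number of $i\notin K$ with $|y_i|\ge h$ is at most $Cne^{-1.92h}$, for $0\le h\le\ln n$. For $h=\lfloor\ln n\rfloor$ this is $o(1)$. Multiply the bounds for the smaller integers $h$ by $e^{3(h+1)/2}$, add them and use Markov's inequality. We find that, with probability at least $1-5\varepsilon$, the event $\mathcal G$ holds and
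\begin{equation}\label{moment}
\sum_{i\in V}e^{3|x_i|/2}\le M_2n
\end{equation}
for a constant $M_2$. By the symmetry of the vertices, $\PP(|x_i|\ge t)\le5\varepsilon+M_2e^{-3t/2}$. As $\varepsilon$ is arbitrary, the second claim follows.

Now let $\Lambda=\sqrt{\ln n}$, $\beta=1-1/\ln n$ and $M=M_2e^{3M_0/2}$, and let $K$ and $y$ refer to this $\Lambda$. By (\ref{moment}) and both parts of Lemma \ref{single}, the event $\mathcal H=\mathcal H(\Lambda,\beta,M)$ has probability at least $1-6\varepsilon$. On it, except with probability $o(1)$, Proposition \ref{low} gives
\begin{equation}\label{core}
\max_{i\in K}|x_i|\le0.48\ln n+C\sqrt{\ln n}.
\end{equation}
For $0\le h\le\ln n$ we have $(1-\beta)h\le1$, so Lemma \ref{chain} takes the form
\begin{equation}\label{tail}
\EE[Y;\mathcal H]\le C\bigl(ne^{-2h-u/2}+Le^{-h}\bigr).
\end{equation}
Take $u=0$ and $h=\frac12\ln n+t$, with $t>0$ fixed. Using reversal and (\ref{core}), we obtain
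$$\PP\bigl(\max_i|x_i|\ge\tfrac12\ln n+t+M_0\bigr)\le6\varepsilon+Ce^{-2t}+o(1).$$
This proves the first claim.

Finally, let $\mathcal S$ be the event that $\sum_ie^{2|x_i|}\le ne^{C_3\sqrt{\ln n}}$, for a large constant $C_3$. It has probability at least $1-7\varepsilon$. Indeed, the sum over $K$ is bounded by Proposition \ref{low}, since $2<1/0.48$. By (\ref{tail}), the sum over the other vertices with $|y_i|<\ln n$ has expectation at most $CnL$ on $\mathcal H$, and whp no further vertices exist. By symmetry,
$$\EE\bigl[e^{2(|x_i|+|x_j|)};\mathcal S\bigr]\le2e^{2C_3\sqrt{\ln n}}=n^{o(1)}\qquad(i\ne j).$$
A wrong ranking requires $|x_i|+|x_j|\ge\alpha\ln n$ for one of the $n-1$ pairs that are consecutive in the true ranking. Its probability is therefore at most $7\varepsilon+n^{1-2\alpha+o(1)}+o(1)$.
\end{proof}

\section{Lower bounds for all methods}\label{sec_lower}

By a \emph{method} we mean any measurable function of the observed entries. It may depend on $n$, $f$ and $p$. Randomized methods are covered by conditioning on their random choices. We draw $v^0$ at random, independently of the errors and of the compared pairs, so the bounds also hold for the least favorable $v^0$. In this section the constants depend only on $f$.

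We first check that the likelihood is nearly flat around the true weights. Let $\psi=\ln f$ on $[-\sigma,\sigma]$ and $\psi=\ln f(\sigma)$ elsewhere. Put
$$S_i(t)=\sum_j\bigl(\psi(\xi_{ij}-t)-\psi(\xi_{ij})\bigr),$$
where the sum is over the variants compared with $i$.

\begin{lemma}\label{flat}
There is a constant $C_0$ such that whp $|S_i(t)|\le C_0$ for all $i$ and all $|t|\le t_0:=4(\ln n)/\nu$.
\end{lemma}

\begin{proof}
The function $\psi$ is even and Lipschitz. The derivative of $\EE\psi(\xi_{ij}-t)$ is $-\int f(u+t)\psi'(u)\,du$. It vanishes at $0$, and it is $O(|t|)$ because $f$ has bounded variation. So the terms of $S_i(t)$ have size $O(t_0)$ and mean $O(t_0^2)$.

Condition on the compared pairs. Whp each $S_i$ has at most $2np$ terms, and they are independent. Since $np\,t_0^2=O(\ln^{-2}n)$, Hoeffding's inequality gives $\PP(|S_i(t)|>1)\le2\exp(-(\ln n)^2/C)$. Apply this to all $i$ and to a grid of $O(\ln n)$ points $t$ with spacing $1/(np)$. The claim follows, because $S_i$ has Lipschitz constant $O(np)$.
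\end{proof}

\begin{theorem}\label{lower}
Let $w^0$ be uniformly distributed on $[0,1]^n$. For every fixed $t>0$, the output $v$ of any method satisfies
$$\limsup_{n\to\infty}\PP\bigl(\nu d(v,v^0)\le\ln n-t\bigr)\le Ce^{-t}.$$
\end{theorem}

\begin{proof}
Write $d=d(v,v^0)$. Let $R_i$ be the smallest closed interval containing the numbers $w_j^0-w_j$, $j\ne i$. Its length $|R_i|$ is at most $d$. At most two indices $i$ satisfy $w_i^0-w_i\notin R_i$.

Condition on the observed entries and on all $w_j^0$ with $j\ne i$. This determines $w_i$ and $R_i$. It also determines the interval $I_i$ of the values of $w_i^0$ that have positive likelihood. The length of $I_i$ is $g_i/\nu$, where
$$g_i=\min_jc_{ij}+\min_jc_{ji}.$$
Call $i$ \emph{regular} if $I_i\subset[0,1]$ and the likelihood varies on $I_i$ by a factor of at most $e^{2C_0}$. This property is determined by the conditioning too. For a regular $i$, the conditional probability that $w_i^0-w_i\notin R_i$ is at least $e^{-2C_0}(1-\nu|R_i|/g_i)_+$. Taking expectations and adding, we get
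\begin{equation}\label{two}
\EE\sum_{i\text{ regular}}\Bigl(1-\frac{\nu d}{g_i}\Bigr)_+\le2e^{2C_0}.
\end{equation}

Put $h=\ln n-t+1$. Let $J_i$ be the event that $g_i\ge h$ and $w_i^0\in[\frac14,\frac34]$. Whp all $g_i\le4\ln n$, as in the proof of Corollary \ref{good}. So by Lemma \ref{flat}, whp every $i$ for which $J_i$ occurs is regular. Integrating over the shortest arc leaving $i$ and using (\ref{dens2}) and (\ref{opposite}), we obtain
$$\PP(g_i\ge h)\ge(n-1)\int_0^h\varphi(u)\bigl(1-F(u)-F(h-u)\bigr)^{n-2}du=(1+o(1))\,he^{-h}.$$
The expected number of the events $J_i$ that occur is thus at least $(\frac12+o(1))he^{t-1}$, which tends to infinity.

If we ignore the pair $\{i,j\}$ in the definitions of $g_i$ and $g_j$, the events $J_i$ and $J_j$ become larger and independent. Their probabilities grow by a factor of at most $1/\PP(c_{ij},c_{ji}\ge h)=1+o(1)$. Hence $\PP(J_i\cap J_j)\le(1+o(1))\PP(J_i)\PP(J_j)$. By Chebyshev's inequality, whp at least $he^{t-1}/4$ of the events occur. If $\nu d\le h-1$, each of them contributes at least $1/h$ to the sum in (\ref{two}). Therefore $\PP(\nu d\le h-1)\le8e^{2C_0+1-t}+o(1)$.
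\end{proof}

The error of the lexicographic solution has the same distribution for every $v^0$. So Theorems \ref{upper} and \ref{lower} together prove (\ref{main}). The threshold for the ranking is sharp as well.

\begin{theorem}\label{lowerrank}
Let $0<\alpha<1/2$ be fixed and let $w_i^0=\tau(i)\,\alpha(\ln n)/\nu$, where $\tau$ is a uniformly random permutation of $V$. The probability that a method finds the true ranking tends to $0$, for every method.
\end{theorem}

\begin{proof}
Put $h=\alpha\ln n$. Condition on $\tau$ and form $\lfloor n/2\rfloor$ disjoint couples $(i,j)$ with $\tau(j)=\tau(i)+1$. Call a couple \emph{ambiguous} if $c_{ji}\ge2h$ and $c_{ki},c_{jk}\ge h$ for all $k\ne i,j$. By (\ref{dens2}), this has probability $(1+o(1))n^{-2\alpha}$. The conditions for two couples share only four pairs, so the second moment argument of the previous proof applies. Whp there are at least $n^{1-2\alpha}/4$ ambiguous couples.

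Exchanging the weights in an ambiguous couple keeps all the errors in $[-\sigma,\sigma]$. It multiplies the likelihood by $\exp(S_i(h/\nu)+S_j(-h/\nu)+O(1))$, where the last term accounts for the pair $\{i,j\}$. By Lemma \ref{flat}, whp all these factors are at least $1/C$. So whp the posterior probability of the true permutation is at most $q=4Cn^{2\alpha-1}$. On the other hand, the probability that a method is correct while its output has posterior probability at most $q$ is itself at most $q$. The method therefore succeeds with probability at most $q+o(1)$.
\end{proof}

\section{Comparison with other methods}\label{sec_comp}

The two most popular methods do not reach even the order of (\ref{main}).

\begin{proposition}
Let $p=1$, and let $v$ be the principal eigenvector of $A$ or the vector of the geometric means of its rows. There is a constant $c>0$ such that whp $d(v,v^0)\ge c\sqrt{(\ln n)/n}$.
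\end{proposition}

\begin{proof}
Take $\lceil n^{1/4}\rceil$ rows of the matrix $[\xi_{ij}]$ or $[e^{\xi_{ij}}]$, and omit the columns with the same indices. The row sums change by $O(n^{1/4})$ and become independent. By the Berry--Esseen theorem, for a small $c'>0$ each of them exceeds its mean by $c'\sqrt{n\ln n}$ with probability at least $n^{-1/8}$. The same holds in the opposite direction. So in both matrices, whp two row sums differ by at least $c'\sqrt{n\ln n}$.

For the geometric means, $w_i-w_i^0$ equals $\frac1n\sum_j\xi_{ij}$ up to a common constant, and the claim follows. For the eigenvector, $(v_i/v_i^0)$ is the Perron vector of $[e^{\xi_{ij}}]$. The eigenvalue equation shows that any two row sums of this matrix have ratio at most $e^{2d(v,v^0)}$. The row sums are at most $e^\sigma n$, so the claim follows again.
\end{proof}

The next result shows that one cannot stop after the first round and accept an arbitrary minimax solution.

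\begin{proposition}
The problem (\ref{minimax}) has an optimal solution $v$ with $\nu d(v,v^0)\ge\frac32\ln n-O_P(1)$.
\end{proposition}

\begin{proof}
By (\ref{main}) and Theorem \ref{upper}, both $\max_j x_j$ and $-\min_j x_j$ equal $\frac12\ln n+O_P(1)$. Let $i$ attain the maximum. We use the second choice of $\Lambda$ in the proof of Theorem \ref{upper}. Choose $t$ so that $y_i\ge h:=\frac12\ln n-t$ on $\mathcal G$, except with probability $\varepsilon$. Then (\ref{core}) forces $i\notin K$. By (\ref{tail}),
$$\PP(x_{\pi(i)}\ge u+M_0)\le7\varepsilon+Ce^{2t-u/2}+o(1).$$
Hence $\lambda_i\ge x_i-x_{\pi(i)}\ge\frac12\ln n-O_P(1)$. The smallest reduced length $\lambda^\star$ is whp at most $3M_0$. Increasing $x_i$ by $\lambda_i-\lambda^\star$ keeps all reduced lengths at least $\lambda^\star$, so it gives the required optimal solution.
\end{proof}

We finally turn to the criterion $G_\infty(A,v)=\max_{i,j}|a_{ij}-v_i/v_j|$ used in \cite{AF}. There $G_\infty(A,v)\le z$ is equivalent to $w_j-w_i\le l_{ij}(z)$ for all $i\ne j$, where $l_{ij}(z)=-\ln\max\{a_{ij}-z,1/(a_{ji}+z)\}$. If it is the absolute errors that are bounded, this criterion gives the same order of accuracy. We make no claim about the best constant. The proof follows \cite{Janson}.

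\begin{proposition}
In place of (\ref{model}), assume that $A$ is complete, that its entries above the diagonal are independent, and that $G_\infty(A,v^0)\le\sigma$. Put $\theta_{ij}=l_{ij}(\sigma)+w_i^0-w_j^0\ge0$. Assume that $\PP(\theta_{ij}\le t)\ge\rho t$ for all $i\ne j$ and $0\le t\le t_1$, where $\rho,t_1>0$ are fixed. Then whp every minimizer $v$ of $G_\infty(A,\cdot)$ satisfies $d(v,v^0)\le12(\ln n)/(\rho n)$.
\end{proposition}

\begin{proof}
A minimizer satisfies $(w_j-w_j^0)-(w_i-w_i^0)\le\theta_{ij}$. So it suffices to bound the diameter of the network with the lengths $\theta_{ij}$. From a given source, Dijkstra's algorithm needs only one arc of each pair. We may therefore treat all arcs as independent. Couple them with independent exponential variables of rate $\rho$, each of which is at least the corresponding $\theta_{ij}$ whenever it is at most $t_1$.

For the exponential lengths, the largest distance $Z$ from the source is a sum of independent exponential variables with rates $\rho k(n-k)$, $1\le k<n$. Thus
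$$\EE e^{\rho nZ/4}=\prod_{k=1}^{n-1}\Bigl(1-\frac n{4k(n-k)}\Bigr)^{-1}\le en .$$
So $Z>12(\ln n)/(\rho n)$ has probability at most $e/n^2$. It remains to sum over the $n$ sources.
\end{proof}

A similar effect is visible in the experiments of \cite{AF}, where for $a_{\max}=3$ the larger matrices needed fewer rounds. In those tests each off-diagonal entry takes its largest value $a_{\max}$ with probability $1/(2a_{\max})$. The corresponding arcs whp form a strongly connected digraph, by a union bound over the cuts. A constant vector has $G_\infty\le a_{\max}-1$, and this inequality forces $v_i\ge v_j$ on each such arc. So whp the optimum is unique and one round suffices.

\section{Conclusion}

We have shown that the lexicographic network method is an asymptotically optimal way of deriving priorities from judgments with bounded relative errors whose density is positive at the bound. Without knowing the distribution of the errors, it attains the smallest possible error in the weights up to a term of order $1/\nu$, and the exact threshold for recovering the ranking. The results are asymptotic. The constants in the proofs are large, and we have not determined the matrix size from which the advantage over the geometric mean appears.

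It remains open whether $\nu d(\hat v,v^0)-\ln n$ converges in distribution. Another question is which method is optimal when the density of the errors vanishes at the bound.

\begin{thebibliography}{99}

\bibitem{Aldous} D. Aldous, On the critical value for `percolation' of minimum-weight trees in the mean-field distance model, \emph{Combin. Probab. Comput.} 7 (1998), 1--10.

\bibitem{AF} M. Anholcer, J. F\"ul\"op, Deriving priorities from inconsistent PCM using the network algorithms, arXiv preprint, October 2015.

\bibitem{CGZ} P. Chen, C. Gao, A. Y. Zhang, Optimal full ranking from pairwise comparisons, \emph{Ann. Statist.} 50 (2022).

\bibitem{CFMW} Y. Chen, J. Fan, C. Ma, K. Wang, Spectral method and regularized MLE are both optimal for top-$K$ ranking, \emph{Ann. Statist.} 47 (2019), 2204--2235.

\bibitem{ChooWedley} E. U. Choo, W. C. Wedley, A common framework for deriving preference values from pairwise comparison matrices, \emph{Comput. Oper. Res.} 31 (2004), 893--908.

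\bibitem{CW} G. Crawford, C. Williams, A note on the analysis of subjective judgment matrices, \emph{J. Math. Psych.} 29 (1985), 387--405.

\bibitem{EvdD} L. Elsner, P. van den Driessche, Max-algebra and pairwise comparison matrices, \emph{Linear Algebra Appl.} 385 (2004), 47--62.

\bibitem{Janson} S. Janson, One, two and three times $\log n/n$ for paths in a complete graph with random weights, \emph{Combin. Probab. Comput.} 8 (1999), 347--361.

\bibitem{Kingman} J. F. C. Kingman, The first birth problem for an age-dependent branching process, \emph{Ann. Probab.} 3 (1975), 790--801.

\bibitem{Krivulin} N. Krivulin, Application of log-Chebyshev approximation and tropical algebra to multicriteria problems of pairwise comparisons, arXiv:2601.17999.

\bibitem{MW} C. Mathieu, D. B. Wilson, The min mean-weight cycle in a random network, \emph{Combin. Probab. Comput.} 22 (2013), 763--782.

\bibitem{RSS} U. G. Rothblum, H. Schneider, M. H. Schneider, Characterizations of max-balanced flows, \emph{Discrete Appl. Math.} 39 (1992), 241--261.

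\bibitem{Saaty} T. L. Saaty, \emph{The Analytic Hierarchy Process}, McGraw-Hill, New York, 1980.

\bibitem{SS} H. Schneider, M. H. Schneider, Max-balancing weighted directed graphs and matrix scaling, \emph{Math. Oper. Res.} 16 (1991), 208--222.

\bibitem{Tran} N. M. Tran, Pairwise ranking: choice of method can produce arbitrarily different rank order, arXiv:1103.1110.

\bibitem{YN} Y. Yi, M. Neykov, Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise, \emph{Bernoulli} 30 (2024).

\bibitem{YTO} N. E. Young, R. E. Tarjan, J. B. Orlin, Faster parametric shortest path and minimum-balance algorithms, \emph{Networks} 21 (1991), 205--221.

\end{thebibliography}

\end{document}
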